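\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb,booktabs}
\usepackage[noadjust]{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hh}{\mathsf{H}}

\title{\bf Encrypted system identification with side knowledge:\\
trading client hints for multiplicative depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Encrypted least squares solvers often rely on help from the client, such as an encrypted scaling factor or plaintext information for their initialization. We ask how much multiplicative depth such help can save. The client may supply $h$ arbitrary real functions of its data (hints), the server evaluates a noise-free arithmetic circuit, and the client decrypts the estimate.

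For the exact solution of unstructured problems with $\nu$ regressors, $r$ right-hand sides, and $1\le h\le\nu r$, we show that the optimal depth is
$\log_2\max\{1,\frac{\nu^2}{\nu+h}(1-\frac{h}{\nu r})\}$
up to an absolute additive constant. The same formula holds for state space identification if $h\le(\nu-1)r/4$. The lower bound follows from the maximum modulus principle. For unstructured problems with a positive error bound and a bounded condition number, we prove a second, weaker trade-off. Both lower bounds allow the client to disclose plaintext bits as well.
\end{abstract}

\section{Introduction}

Homomorphic encryption lets a server identify a model from I/O-data that it cannot read. The scarce resource is the multiplicative depth of the computation, which dictates the parameters of the cryptosystem. Adamek, Binfet, Schl\"uter, and Schulze Darup~\cite{adamek} designed such a service around an iterative matrix inversion. They stress that it needs little side knowledge: besides its data, the client encrypts the single number $1/\beta^2$, where $\beta$ is the largest magnitude of a sample. This raises the question of what a better choice, or a longer list, of such numbers could achieve. We study this question without restricting the server to any particular algorithm.

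\textbf{Related works and our contributions.\quad}
Side knowledge appears in several forms. As noted in~\cite{adamek}, the inversion in~\cite{ahn} is initialized from plaintext information. In~\cite{alexandru}, the client inverts scalars on request, and the adjugate approach of~\cite{wu} reduces regression to one division. These works provide algorithms. Known limitations concern other models. Optimal polynomial approximations of $1/x$ are studied in~\cite{sunderhauf}, and~\cite{derezinski} shows that $\Omega(\kappa\log(1/\epsilon))$ matrix-vector products are needed for accuracy $\epsilon$ at condition number $\kappa$. Neither covers circuits that access individual entries and receive data-dependent advice. Depth-robust graphs~\cite{erdos,valiant} describe what is gained by supplying intermediate values of a \emph{given} circuit, but they do not exclude a better circuit. We are not aware of an earlier lower bound for least squares with arbitrary hints.

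We consider noise-free arithmetic and a client that does not post-process the decrypted result. For \emph{exact} solutions of unstructured problems, we determine the optimal depth for every positive number of hints up to an additive constant. The same holds for state space identification with up to about a quarter as many hints as parameters (Theorem~\ref{thm:main}). For one square system with $\nu$ unknowns and $1\le h<\nu$, the degree $d$ of the server's output in the data satisfies
\begin{equation}
\label{eq:sharp}
h+d\ge\nu+1 .
\end{equation}
For generic data, equality is reached by sending $h-1$ of the unknowns and one reciprocal determinant. Thus, no hint after the first is worth more than an entry of the answer. The situation changes for $\nu$ right-hand sides, as in matrix inversion. There, any fixed fraction of $\nu^2$ hints gives constant depth, and constant depth requires such a fraction.

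We also treat an error bound $\epsilon>0$, for normalized unstructured problems with condition number at most $\kappa$ (Theorem~\ref{thm:approx}). With one hint as in~\cite{adamek}, every service needs depth $\log_2\min\{\kappa\ln(4/\epsilon),\nu/\log_2\nu\}-O(1)$, whatever its initialization and iteration.

\textbf{Outline.\quad}
Section~\ref{sec:prelim} fixes the model and collects tools. Section~\ref{sec:lower} contains the lower bounds. Circuits matching the exact bound follow in Section~\ref{sec:upper}, and Section~\ref{sec:case} evaluates the results for specific dimensions.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Basics on linear system identification}

We stack the client's samples in a \emph{record} $w\in\R^N$. They are arranged in matrices $M=M(w)\in\R^{l\times\nu}$ and $V=V(w)\in\R^{l\times r}$, where $l\ge\nu$. A record is \emph{admissible} if $M$ has full column rank. In this case, $\|MZ-V\|_F$ is minimized by
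\[
Z^\ast:=G^{-1}M^\top V,\qquad G:=M^\top M .
\]
In the \emph{unstructured} task, all entries of $M$ and $V$ are separate samples. We also consider two tasks from~\cite{adamek}. For a state space model (SSM) with $r$ measured states and $\nu-r$ inputs, the rows of $(M\;\,V)$ are
\[
\big(x(k)^\top\;\;u(k)^\top\;\;x(k+1)^\top\big),\qquad 0\le k<l .
\]
For a strictly proper scalar transfer function (TF) of order $n$, we have $\nu=2n$ and $r=1$, and $MZ=V$ reads
\begin{equation}
\label{eq:tf}
\sum_{i=0}^{n-1}\big(c_i\,u(k+i)-a_i\,y(k+i)\big)=y(k+n)
\end{equation}
for $0\le k<l$, with unknowns $a_i$ and $c_i$.

\subsection{Basics on services with side knowledge}

We model homomorphic computations by circuits with additions, multiplications, and real constants. Like the analysis in~\cite{adamek}, this neglects quantization and encryption noise. The depth counts only products of two non-constant values. Charging for constant factors would leave all lower bounds valid. The outputs of a circuit of depth $D$ are polynomials of degree at most $2^D$.

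A \emph{service} with $h$ hints, $b$ disclosed bits, and depth $D$ is a list of $2^b$ circuits of depth at most $D$. Each computes a map $P:\R^N\times\R^h\to\R^{\nu\times r}$. The service is \emph{$\epsilon$-accurate} on a set $\Omega$ of admissible records if, for every $w\in\Omega$, there are a circuit $P$ in the list and a vector $t\in\R^h$ with
\[
\|P(w,t)-Z^\ast(w)\|_{\max}\le\epsilon .
\]
It is \emph{exact} if this holds with $\epsilon=0$. The client thus names the circuit in plaintext and encrypts $w$ and $t$. The hints may be unbounded, discontinuous in $w$, and hard to compute.

For fixed public parameters, the estimate in~\cite{adamek} is computed by a service with $h=1$ and $b=0$. The model also covers interaction and bootstrapping, because every scalar that the client returns or the server refreshes can be declared a hint. We count scalars rather than packed ciphertexts.

\subsection{Basics on algebraic sets}

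A variety is a nonempty zero set of complex polynomials. We use the following standard facts (see~\cite{mumford,chirka}). An irreducible variety has the same dimension near each of its points. Every irreducible component of its intersection with an affine subspace of codimension $j$ has dimension smaller by at most $j$. If its dimension is positive, it is unbounded, and each of its points is the center of a nonconstant holomorphic disc contained in it.

Let $\#U$ be the number of connected components of $U$. If $U\subseteq\R^p$ is the set where none of $q$ given real polynomials of degree at most $d\ge1$ vanishes, then Warren's theorem~\cite[Thm.~2]{warren} gives the first inequality in
\begin{equation}
\label{eq:warren}
\#U\le 2(2d)^p\sum_{j=0}^{p}2^j\binom qj\le 2(16d)^p\Big(\frac54\Big)^q .
\end{equation}
The second follows from $2^j\le8^p4^{-j}$ for $j\le p$.

Below, $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices, and $(\cdot)^\Hh$ denotes the adjoint.

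\section{Limits of side knowledge}
\label{sec:lower}

We first show that an exact service yields a polynomial formula for $Z^\ast$ on a variety of codimension at most $h$, and we bound the degree of such formulas. We then apply the result to the identification tasks. Positive error bounds require a different argument, which is given in Section~\ref{subsec:approx}.

\subsection{Polynomial solutions on large varieties}

Hints can be removed by freezing their values.

\begin{lem}
\label{lem:freeze}
Let $M$ and $V$ depend affinely on $w$. Assume a service with $h$ hints is exact on a nonempty open set $\Omega\subseteq\R^N$ on which $MZ^\ast=V$. Then, there are a circuit $P$ of the service, a $t_0\in\C^h$, and an irreducible variety $Y\subseteq\C^N$ of codimension at most $h$ with $M(w)P(w,t_0)=V(w)$ for all $w\in Y$.
\end{lem}

\begin{proof}
Finitely many proper varieties cannot cover $\Omega$. Hence, one circuit $P$ serves a Zariski dense set of records. The variety in $\C^{N+h}$ defined by $M(w)P(w,t)=V(w)$ then has a dense projection to $\C^N$, so one of its irreducible components has dimension at least $N$. We pick a point $(w_0,t_0)$ on this component, intersect with $\{t=t_0\}$, and take an irreducible component of the intersection.
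\end{proof}

The arrangement of the samples in $X(w):=(M\;\,V)$ will enter only through two numbers.

\begin{assum}
\label{assum:pattern}
Every entry of $X(w)$ is zero or a component of $w$, and no component occurs more than $\tau$ times. At least $l_0$ rows consist entirely of components of $w$, with no repetition within the row.
\end{assum}

For $K\in\C^{(\nu+r)\times s}$ with orthonormal columns, consider the linear map $T_K:\C^N\to\C^{l\times s}$ with $T_Kv:=X(v)K$. Assumption~\ref{assum:pattern} implies
\begin{equation}
\label{eq:T}
\begin{gathered}
\|T_Kv\|^2\le\|X(v)\|^2\le\tau\|v\|^2,\\
\mathrm{trace}(T_KT_K^\Hh)\ge s\,l_0 .
\end{gathered}
\end{equation}
Indeed, the trace equals $\sum_j\|X(e_j)K\|^2$, and each of the $l_0$ rows contributes $\|K\|^2=s$ to this sum. In particular, $T_K$ has rank at least $sl_0/\tau$.

The next lemma is the central step. We maximize the size of the solution relative to a power of the size of the record. At the maximizer, there are many directions in which the solution is very sensitive to the data, and a variety of small codimension cannot avoid all of them. This use of partial positivity goes back to Andreotti and Grauert~\cite{andreotti} (see~\cite{totaro} for its algebraic counterpart), but we need no results from that theory.

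\begin{lem}
\label{lem:key}
Let Assumption~\ref{assum:pattern} hold and let $h,d,s\ge1$ be integers. Let $Q:\C^N\to\C^{(\nu+r)\times s}$ be a polynomial map of degree at most $d$ whose values all have rank $s$. If $X(w)Q(w)=0$ on an irreducible variety $Y$ of codimension at most $h$, then
\begin{equation}
\label{eq:key}
h+s^2d\ge\frac{s\,l_0}{\tau}+1 .
\end{equation}
\end{lem}

\begin{proof}
Suppose \eqref{eq:key} fails. Then $h<sl_0/\tau$, and we can choose real numbers $\gamma$ and $\Delta$ with
\begin{equation}
\label{eq:gamma}
sd<\gamma<\Delta<\frac{l_0}{\tau}-\frac{h-1}{s}.
\end{equation}

\emph{Step 1: $Y$ avoids the origin.} The derivative of $X(w)Q(w)$ at $w=0$ is $v\mapsto X(v)Q(0)$. It has the same rank as $T_K$ for an orthonormal basis $K$ of the range of $Q(0)$, and this rank exceeds $h$. Near the origin, the zeros of $XQ$ therefore lie in a manifold of codimension $h+1$. Hence, $0\notin Y$.

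\emph{Step 2: An extremal record.} The function
\[
\Phi(w):=\frac{\det\big(Q(w)^\Hh Q(w)\big)}{\|w\|^{2\gamma}}
\]
is positive and continuous on the closed set $Y$. It tends to zero at infinity since $\gamma>sd$. Thus, it attains its maximum over $Y$ at some $w_0\ne0$. Let $(K\;\,K_\perp)$ be unitary, with $K$ spanning the range of $Q(w_0)$. We abbreviate $X_0:=X(w_0)$ and $T:=T_K$, and note that $Tw_0=X_0K=0$.

\emph{Step 3: A disc in sensitive directions.} On $\C^{l\times s}$, consider the Hermitian form
\[
C\mapsto\|T^\Hh C\|^2-\Delta\frac{\|X_0^\Hh C\|^2}{\|w_0\|^2}.
\]
By \eqref{eq:T} and \eqref{eq:gamma}, its eigenvalues are at most $\tau$ and its trace is at least $sl_0-\Delta s\tau>\tau(h-1)$. Hence, it is positive definite on some subspace $\mathcal C$ of dimension $h$. The map $T^\Hh$ is injective on $\mathcal C$, and its range is orthogonal to $w_0$. So
\[
\mathcal E:=\C w_0\oplus T^\Hh\mathcal C
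\]
has dimension $h+1$, and $Y\cap\mathcal E$ has positive dimension at $w_0$. We obtain a nonconstant holomorphic map $z\mapsto w(z)\in Y\cap\mathcal E$ with $w(0)=w_0$. For small $|z|$, we can write
\begin{gather*}
w(z)=\lambda\,(w_0+v),\qquad v=T^\Hh C,\qquad C\in\mathcal C,\\
Q(w(z))=(K+K_\perp S)R,
\end{gather*}
where $\lambda$, $C$, $S$, and $R=K^\Hh Q(w(z))$ are holomorphic in $z$. Here, $\lambda(0)=1$, $C(0)=0$, $S(0)=0$, and $R$ is invertible.

\emph{Step 4: The maximum principle.} Along the disc, we have $(X_0+X(v))(K+K_\perp S)=0$, that is,
\[
Tv=-X_0K_\perp S-X(v)K_\perp S .
\]
We take the inner product with $C$ and use the choice of $\mathcal C$ to find
\begin{align*}
\|v\|^2&\le\big(\|X_0^\Hh C\|+\sqrt\tau\,\|v\|\,\|C\|\big)\|S\|\\
&\le\big(\|w_0\|/\sqrt\Delta+\sqrt\tau\,\|C\|\big)\|v\|\,\|S\| .
\end{align*}
Consequently, as $z\to0$,
\begin{equation}
\label{eq:vS}
\|v\|^2/\|w_0\|^2\le\big(1/\Delta+o(1)\big)\|S\|^2 .
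\end{equation}
The function $f:=\lambda^{-\gamma}\|w_0\|^{-\gamma}\det R$ is holomorphic and nonzero near $z=0$, and
\[
\Phi(w(z))=|f(z)|^2\frac{\det(I+S^\Hh S)}{(1+\|v\|^2/\|w_0\|^2)^{\gamma}} .
\]
Let $\eta:=(1-\gamma/\Delta)/2>0$. From $\det(I+S^\Hh S)\ge1+\|S\|^2$ and \eqref{eq:vS}, we get, for small $|z|$,
\[
|f(0)|^2=\Phi(w_0)\ge\Phi(w(z))\ge|f(z)|^2\big(1+\eta\|S\|^2\big).
\]
By the maximum modulus principle, $f$ is constant. This forces $S\equiv0$, and then $v\equiv0$ by \eqref{eq:vS}. Since $w(z)$ is nonconstant, $Y$ contains infinitely many points of the line $\C w_0$ and hence the whole line. This contradicts Step~1.
\end{proof}

\subsection{Exact system identification}

Combining the two lemmas gives the lower bound for exact services.

\begin{thm}
\label{thm:exact}
Let Assumption~\ref{assum:pattern} hold. Consider a service with $h\ge1$ hints and any $b$ that is exact on a nonempty open set of admissible records with $MZ^\ast=V$. If its outputs have degree at most $d\ge1$ in $w$, then \eqref{eq:key} holds for all $s\in\{1,\dots,r\}$. In particular, it holds with $d=2^D$.
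\end{thm}

\begin{proof}
Take $P$, $t_0$, and $Y$ from Lemma~\ref{lem:freeze}, and apply Lemma~\ref{lem:key} to the first $s$ columns of
$\left(\begin{smallmatrix}P(w,t_0)\\-I_r\end{smallmatrix}\right)$.
\end{proof}

Now, suppose a service is exact on all admissible records. Fixing some samples to zero leaves a service for the remaining ones. In the unstructured task, we keep only $\nu$ rows. Then $MZ^\ast=V$, $\tau=1$, and $l_0=\nu$, so that
\begin{equation}
\label{eq:unstructured}
h+s^22^D\ge s\nu+1,\qquad 1\le s\le r .
\end{equation}
With $s=1$ and $d$ in place of $2^D$, this is \eqref{eq:sharp}. In the SSM task, we set $x(k)=0$ and $u(k)=0$ for $k\ge\nu$. The first $\nu$ rows of $M$ remain arbitrary, and all later rows of $X$ vanish. Here, $\tau=2$ and $l_0=\nu-1$, so that
\begin{equation}
\label{eq:ssm}
h+s^22^D\ge s(\nu-1)/2+1,\qquad 1\le s\le r .
\end{equation}

Neither bound is caused by measurement noise, as the records used are fitted without residual. For $l=\nu$, ill-conditioning plays no role either, because the open set in Theorem~\ref{thm:exact} may be arbitrarily small. Moreover, only the degree in $w$ matters. The bounds therefore persist if the hints are sent in plaintext and polynomials in them are evaluated for free.

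The theorem also implies an error floor. Fix $b$, values $h,d\ge1$ that violate \eqref{eq:key} for some $s\le r$, a closed ball of records as in the theorem, and a bound on the hints and on the coefficients of the polynomials $P$. Then, the achievable $\epsilon$ on this ball is bounded away from zero. Otherwise, compactness would give an exact list of polynomial maps of degree at most $d$, and the proof uses nothing else about the circuits.

In the TF task, $\tau$ grows with $n$, and \eqref{eq:key} is uninformative. A simpler growth argument still gives a bound.

\begin{lem}
\label{lem:tf}
A service that is exact on all admissible records of the TF task with $l=2n$ satisfies $(h+1)(2^D+1)\ge n$.
\end{lem}

\begin{proof}
We may assume $h+1<n$. Set $y(n-1)=y(2n)=1$ and $u(2n-1+i)=\phi_i$ for $0\le i<n$, where $\phi_0=1$. All other samples are zero. The first $n$ equations in \eqref{eq:tf} say that all $a_i$ vanish. The others then read
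\begin{equation}
\label{eq:series}
\phi(z)\chi(z)\equiv1\pmod{z^n}
\end{equation}
with $\phi(z):=\sum_i\phi_iz^i$ and $\chi(z):=\sum_ic_{n-1-i}z^i$. In particular, $M$ is always invertible. By Lemma~\ref{lem:freeze}, the $c_i$ are polynomials of degree at most $2^D$ in $(\phi_1,\dots,\phi_{n-1})$ on a variety of codimension at most $h$. Fix all $\phi_i$ with $i>h+1$ at a point of this variety. The resulting slice has positive dimension, so $A:=\max_{i\le h+1}|\phi_i|$ is unbounded on it.

Let $\zeta$ be a root of $\phi$ of least modulus. Vieta's formulas give $|\phi_i|\le2^n|\zeta|^{-i}$, so $|\zeta|=O(A^{-1/(h+1)})$ as $A\to\infty$. Evaluating $\phi\chi-1$ at $\zeta$ and using \eqref{eq:series} yields $1=O(|\zeta|^nA^{2^D+1})$. Hence, $2^D+1\ge n/(h+1)$.
\end{proof}

\subsection{Identification with a prescribed error bound}
\label{subsec:approx}

The error floor above is not explicit. We next give an explicit bound for $\epsilon>0$ that allows unbounded hints and coefficients. Let $\Omega_\kappa$ be the set of records for which all singular values of $M$ lie in $[1/\kappa,1]$ and all columns of $V$ have norm at most $\sqrt\nu$. The idea is to place many independent, rapidly oscillating solutions in one problem. Following Warren's method~\cite{warren}, we then count sign patterns.

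\begin{thm}
\label{thm:approx}
Let $\kappa\ge10$ and $0<\epsilon\le1$. Every service for the unstructured task with $h\ge0$ hints and $b\ge0$ disclosed bits that is $\epsilon$-accurate on $\Omega_\kappa$ satisfies
\begin{equation}
\label{eq:approx}
2^{D+11}>\min\Big\{\kappa\ln\frac4\epsilon,\ \frac{\nu}{1+b+h(D+4)}\Big\}.
\end{equation}
\end{thm}

\begin{proof}
Let $d:=2^D$ and $\sigma:=1+b+h(D+4)$. We assume $2^{11}d\le\kappa\ln(4/\epsilon)$ and show $\nu<2^{11}d\sigma$. Set $m:=80d$, $k:=6m$, and $q:=\lfloor\nu/k\rfloor$. The claim is clear if $q=0$, so let $q\ge1$. The number $\rho:=\sqrt{1-5/\kappa}$ is at least $e^{-3.5/\kappa}$, which gives
\begin{equation}
\label{eq:amp}
4\rho^{k-1}\ge4e^{-1680d/\kappa}>\epsilon .
\end{equation}

\emph{Step 1: The records.} Let $J$ be the lower shift matrix of size $k$. For $\theta=\cos\omega$ with $\omega\in[\pi/3,2\pi/3]$, define
\[
p_\theta(z):=1-2\rho\theta z+\rho^2z^2,\qquad B(\theta):=p_\theta(J)/4 .
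\]
The spectral norm of $B(\theta)$ is at most $1$. Its inverse is the triangular Toeplitz matrix of $4/p_\theta$, which is analytic on the closed unit disc. The spectral norm of the inverse is thus at most $\max_{|z|=1}4/|p_\theta(z)|$. This is at most $\kappa$, since
\begin{align*}
|p_\theta(e^{\mathrm i\varphi})|^2&=\big(2\rho\cos\varphi-(1+\rho^2)\theta\big)^2+(1-\rho^2)^2\sin^2\omega\\
&\ge75/(4\kappa^2).
\end{align*}
The last entry of $B(\theta)^{-1}e_1$ is the coefficient of $z^{k-1}$ in $4/p_\theta$, namely
\begin{equation}
\label{eq:osc}
4\rho^{k-1}\sin(k\omega)/\sin\omega .
\end{equation}
As $\omega$ varies, $\sin(k\omega)$ runs through $m$ full periods. By \eqref{eq:amp}, there are $m-1$ cut points such that \eqref{eq:osc} takes a value above $\epsilon$ and a value below $-\epsilon$ inside each of the $m$ resulting $\theta$-intervals.

We take $M=\mathrm{diag}(B(\theta_1),\dots,B(\theta_q),I)$, padded with zero rows. The first column of $V$ has a one in the first row of each of the $q$ blocks, and all other entries of $V$ are zero. These records lie in $\Omega_\kappa$ and depend affinely on $(\theta_1,\dots,\theta_q)$.

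\emph{Step 2: Many components.} For each circuit, the estimates of the $q$ entries \eqref{eq:osc} are polynomials of degree at most $d$ in $(\theta_1,\dots,\theta_q,t)$. Let $U\subseteq\R^{q+h}$ be the set where none of them vanishes. Let $U'$ be obtained from $U$ by removing the $q(m-1)$ hyperplanes on which some $\theta_i$ is a cut point. These hyperplanes bound $m^q$ cells. In each cell, accuracy forces each of the $2^q$ sign vectors to be attained by some circuit. Cell and sign vector are constant on the components of $U'$. Hence, some circuit has
\begin{equation}
\label{eq:many}
\#U'\ge2^{-b}(2m)^q .
\end{equation}

\emph{Step 3: Few components.} For an open semialgebraic set $W$ and a hyperplane $H$, we have $\#(W\setminus H)\le\#W+\#(W\cap H)$. Indeed, each component of $W\cap H$ touches exactly one component of $W\setminus H$ on either side, so restoring it lowers the count by at most one. Applying this to all our hyperplanes in turn gives $\#U'\le\sum_{\mathcal F}\#(U\cap\mathcal F)$. The sum runs over the affine subspaces obtained by fixing any subset of the $\theta_i$ at cut points. There are $\binom qi(m-1)^{q-i}$ of dimension $i+h$, so \eqref{eq:warren} yields
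\[
\#U'\le2(16d)^h\Big(\frac54\Big)^q(m+16d)^q=2(16d)^h\Big(\frac{3m}2\Big)^q .
\]
With \eqref{eq:many}, we find $(4/3)^q\le2^\sigma$ and thus $q\le3\sigma$. Finally, $\nu<k(q+1)\le1920\,d\sigma$.
\end{proof}

The theorem carries over to the SSM task with $l=\nu$ if the numerator $\nu$ in \eqref{eq:approx} is replaced by the number $\nu-r$ of inputs. To see this, build the square system above in dimension $\nu-r$. Multiply it by a fixed orthogonal matrix that maps its right-hand side to $\sqrt q\,e_{\nu-r}$, and use the rows of the resulting matrix as $u(r),\dots,u(\nu-1)$. Set $x(j)=e_{j+1}$ for $j<r$, $x(\nu)=\sqrt q\,e_1$, and all other samples to zero. The record lies in $\Omega_\kappa$, and the first column of $Z^\ast$ contains the entries \eqref{eq:osc}.

\section{Implementation Details}
\label{sec:upper}

We now describe circuits that approach the lower bounds. All have polynomial size and use $b=0$. They accept arbitrary $M$ and $V$ and therefore apply to each task.

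\subsection{Circuits with few and with many hints}

For one hint, we combine the adjugate approach of~\cite{wu} with a known evaluation of determinants.

\begin{lem}
\label{lem:one}
One hint and depth $\lceil\log_2\nu\rceil+2$ suffice for a service that is exact on all admissible records.
\end{lem}

\begin{proof}
The hint is $1/\det G$. By Cramer's rule, each entry of $Z^\ast$ is the hint times a determinant of order $\nu$ formed from entries of $M^\top X$. By~\cite{mahajan}, such a determinant is a product of $\nu$ matrices of polynomial size (the first a row, the last a column) whose entries are linear forms. A balanced product tree has depth $\lceil\log_2\nu\rceil$. Forming $M^\top X$ and multiplying by the hint cost one level each.
\end{proof}

To exploit more hints, we let the client send sums of eigenvectors, which the server separates by polynomials of low degree. The construction is related to batch inversion~\cite{montgomery} and to block Krylov representations of the inverse~\cite{eberly}.

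\begin{lem}
\label{lem:many}
For each $g\in\{1,\dots,\nu\}$, $(g+2)\nu$ hints and depth $\lceil\log_2(\nu/g)\rceil+4$ suffice for a service that is exact on all admissible records.
\end{lem}

\begin{proof}
For a positive diagonal matrix $\Lambda$, the product $\Lambda G$ is self-adjoint and positive definite in the inner product defined by $G$. By induction on $\nu$, we can choose $\Lambda$ such that its eigenvalues $\lambda_i$ are distinct. In fact, if $\Lambda'$ works for the leading block of $G$ of order $\nu-1$, then $\mathrm{diag}(\Lambda',\delta)G$ has distinct eigenvalues for $\delta=0$ and hence for small $\delta>0$. Let $p_1,\dots,p_\nu$ be corresponding $G$-orthonormal eigenvectors, so that $G^{-1}=\sum_ip_ip_i^\top$.

Partition the indices into $g$ groups of size at most $\lceil\nu/g\rceil$. The hints are the diagonal of $\Lambda$, the $\lambda_i$, and one vector
\[
t_{\mathcal G}:=\sum_{i\in\mathcal G}\frac{p_i}{\prod_{j\in\mathcal G\setminus\{i\}}(\lambda_i-\lambda_j)}
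\]
per group $\mathcal G$. The server computes $\Lambda G$ at depth two and recovers
\[
p_i=\Big(\prod_{j\in\mathcal G\setminus\{i\}}(\Lambda G-\lambda_jI)\Big)t_{\mathcal G},\qquad i\in\mathcal G,
\]
in $\lceil\log_2(\nu/g)\rceil$ further levels. Two more levels give $Z^\ast=\sum_ip_i\,(p_i^\top M^\top V)$.
\end{proof}

The client can also shrink the problem. Split $M=(M_1\;\,M_2)$ after $k$ columns and split $Z^\ast$ accordingly. By the normal equations,
\begin{equation}
\label{eq:shrink}
Z_1^\ast=(M_1^\top M_1)^{-1}M_1^\top(V-M_2Z_2^\ast).
\end{equation}
Sending $Z_2^\ast$ thus leaves $k$ regressors, at the price of $(\nu-k)r$ hints and one level.

In particular, let $l=\nu$, $r=1$, and $k=\nu-h+1$, and assume the top $k\times k$ block of $M_1$ is invertible. Cramer's rule for the first $k$ equations of $M_1Z_1^\ast=V-M_2Z_2^\ast$ has degree $k$ in the data, with $Z_2^\ast$ and the reciprocal determinant as the $h$ hints. Hence, \eqref{eq:sharp} is attained on a dense open set.

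\subsection{The optimal multiplicative depth}

These three constructions cover the whole range of $h$.

\begin{thm}
\label{thm:main}
Let $1\le h\le\nu r$ and $b\ge0$. Let $D^\ast$ be the least depth of a service with $h$ hints and $b$ disclosed bits that is exact on all admissible records, and set
\[
\Psi:=\max\Big\{1,\ \frac{\nu^2}{\nu+h}\Big(1-\frac h{\nu r}\Big)\Big\}.
\]
For the unstructured task,
\[
\log_2\Psi-2\le D^\ast\le\log_2\Psi+11,
\]
and $0\le D^\ast-\lceil\log_2(\nu-h+1)\rceil\le3$ if $r=1$. For the SSM task with $h\le(\nu-1)r/4$,
\[
\log_2\Psi-6\le D^\ast\le\log_2\Psi+11 .
\]
\end{thm}

\begin{proof}
The claim for $r=1$ follows from \eqref{eq:unstructured}, \eqref{eq:shrink} with $k=\nu-h+1$, and Lemma~\ref{lem:one}.

For the other lower bounds, we may assume $\Psi>1$. If $h\le\nu r/2$, we use \eqref{eq:unstructured} with $s=\lceil2h/\nu\rceil$ and get
\[
2^{D^\ast}\ge\frac{\nu}{2s}\ge\frac{\nu^2}{4(\nu+h)}\ge\frac\Psi4 .
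\]
If $h>\nu r/2$, then $s=r$ gives $2^{D^\ast}\ge(\nu r-h)/r^2\ge\Psi/2$. In the SSM case, we have $\nu\ge2$, and \eqref{eq:ssm} with $s=\lceil4h/(\nu-1)\rceil$ gives
\[
2^{D^\ast}\ge\frac{\nu-1}{4s}\ge\frac{(\nu-1)^2}{16(\nu+h)}\ge\frac{\Psi}{64}.
\]

For the upper bound, we first claim that any $h\ge1$ allows a depth of at most
\begin{equation}
\label{eq:base}
5+\log_2\Big(5\max\Big\{1,\frac{\nu^2}{\nu+h}\Big\}\Big).
\end{equation}
For $h<3\nu$, this follows from Lemma~\ref{lem:one}. Otherwise, it follows from Lemma~\ref{lem:many} with $g=\min\{\nu,\lfloor h/\nu\rfloor-2\}$, because $\lfloor x\rfloor-2\ge(x+1)/5$ for $x\ge3$.

If $h\le\nu r/2$, the maximum in \eqref{eq:base} is at most $2\Psi$, and we are done. If $h=\nu r$, the client sends $Z^\ast$. In the remaining case, let $j:=\nu r-h$ and apply \eqref{eq:shrink} with $k:=\lceil2j/r\rceil\le\nu$. This leaves $h'=kr-j\ge kr/2$ hints. Since $\Psi\ge j/(r(r+1))$, we obtain
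\[
\frac{k^2}{k+h'}\le\frac{2k}{r+2}\le\frac{4j}{r(r+2)}+1\le5\Psi .
\]
By \eqref{eq:base} for the smaller problem, the total depth is at most $6+\log_2(25\Psi)<\log_2\Psi+11$.
\end{proof}

\subsection{Comparison for a prescribed error bound}

On $\Omega_\kappa$, the classical Chebyshev iteration needs no hints. It provides a polynomial $\psi$ of degree $j$ with $\psi(0)=1$ and $|\psi|\le2e^{-2j/\kappa}$ on $[\kappa^{-2},1]$ (see~\cite{greenbaum}). The estimate $(I-\psi(G))G^{-1}M^\top V$ is a linear combination of the $G^iM^\top V$ with $i<j$. It has depth at most $1+\lceil\log_2j\rceil$ and error at most $2e^{-2j/\kappa}\kappa\sqrt\nu$.

For $\epsilon\le1/(\kappa\sqrt\nu)$, depth $\log_2(\kappa\ln(4/\epsilon))+2$ therefore suffices. In the setting of Theorem~\ref{thm:approx}, side knowledge improves on this value by fewer than $13$ levels unless
\[
1+b+h(D+4)>\frac{\nu}{\kappa\ln(4/\epsilon)} .
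\]
For such $\epsilon$ and for $h=1$, $b=0$, the better of this circuit and that of Lemma~\ref{lem:one} is optimal up to $\log_2\log_2\nu+O(1)$ levels.

\section{Numerical case study}
\label{sec:case}

\subsection{Setup}

We evaluate the proven formulas and report no encrypted experiments. We consider the unstructured task with $\nu=1024$ and $r\in\{1,\nu\}$. The lower bounds come from \eqref{eq:unstructured}, and the upper bounds from Lemmas~\ref{lem:one} and~\ref{lem:many} and from \eqref{eq:shrink}.

\begin{table}[h]
\centering
\caption{Depth of exact services for $\nu=1024$.}
\label{tab:depth}
\begin{tabular}{rrrcc}
\toprule
$r$ & Hints $h$ & $s$ & Necessary & Sufficient\\
\midrule
$1$ & $1$ & $1$ & $10$ & $12$\\
$1$ & $512$ & $1$ & $10$ & $12$\\
$1$ & $1017$ & $1$ & $3$ & $6$\\
\midrule
$\nu$ & $1$ & $1$ & $10$ & $12$\\
$\nu$ & $10\nu$ & $20$ & $5$ & $11$\\
$\nu$ & $66\nu$ & $132$ & $2$ & $8$\\
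\bottomrule
\end{tabular}
\end{table}

\subsection{Results}

Table~\ref{tab:depth} shows the two regimes. For $r=1$, hints amounting to half of the solution save at most two levels over a single hint. For $r=\nu$, hints amounting to less than $7\%$ of the solution reach a depth that is impossible with one hint.

The examples in~\cite{adamek} have $\nu\in\{4,6,8\}$ and use a cryptosystem with $23$ levels. Lemma~\ref{lem:one} computes their estimates with at most five levels and the same number of hints. However, $1/\det G$ is more expensive for the client than $1/\beta^2$. It can be obtained by one extra round, in which the server sends $\det G$ and the client returns the reciprocal, as in~\cite{alexandru}. The hints in Lemma~\ref{lem:many} require an eigendecomposition and may be badly scaled. That lemma serves to show that the lower bound is tight, and we do not propose it for deployment.

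\section{Conclusions and Outlook}

We determined, up to an additive constant, how client hints trade against multiplicative depth in exact unstructured least squares and, for $h\le(\nu-1)r/4$, in exact state space identification. The lower bounds hold for every circuit and every choice of hints, and they extend to interaction and bootstrapping. For positive error bounds, we proved an explicit lower bound that accounts for encrypted hints and plaintext disclosure together.

Two gaps remain. First, the second term in \eqref{eq:approx} decays roughly like $\nu/h$, whereas the exact degree for one square system is $\nu-h+1$. We do not know which is closer to the truth at moderate accuracy. Second, Lemmas~\ref{lem:tf} and~\ref{lem:one} give the exact depth $\log_2n+O(1)$ for the TF task with $l=2n$ and a fixed $h\ge1$, but its dependence on growing $h$ is open.

\end{document}
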